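# NONPARAMETRIC CONFIDENCE SETS FOR DENSITIES WITH $o(n^2)$ COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Running Head: Accuracy of REACT Confidence Sets

Jang, Genovese and Wasserman proposed a confidence ball for a density, centered at a data-driven shrinkage estimator with $p=o(n^{1/3})$ cosine coefficients. We show that, with a corrected variance estimator, the underlying pivot is asymptotically normal whenever $p\to\infty$ and $p=o(n^2)$. The convergence is uniform over densities bounded away from zero and infinity, and it requires neither smoothness nor sample splitting. We find the exact order of the error in the normal approximation, which shows that the growth condition is sharp. The ball is asymptotically honest over all densities with a common upper bound.

AMS subject classification. Primary 62G07, 62G15; secondary 62G20, 60F05.

Keywords and Phrases: Confidence sets, density estimation, monotone shrinkage, Berry–Esseen bounds, U-statistics.

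## 1 Introduction

This paper determines how many basis functions the REACT confidence ball for a density can use, and how accurate its normal approximation is.

Jang, Genovese and Wasserman (2004), hereafter JGW, shrink $p$ empirical cosine coefficients by monotone factors chosen from the data. Their main theorem asserts that the studentized difference between the loss and the estimated risk is asymptotically standard Normal. It assumes Sobolev smoothness $m>1/2$ and $p=o(n^{1/3})$, and they ask whether the condition on $p$ can be weakened.

We keep their density estimator and their risk estimator, and we replace their variance estimator. Some replacement is necessary, because their studentized pivot need not have limiting variance one (Example 5.1). For the new pivot $\widehat Z$ we prove

$$\sup_f\sup_x|P_f(\widehat Z\le x)-\Phi(x)|\asymp\frac{\min(p,n^{1/(2m+1)})^{1/3}}{\sqrt p}+\frac{\sqrt p}{n}.\tag{1}$$

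Here $f$ ranges over the densities between $1/M$ and $M$ in a Sobolev ellipsoid of any order $m\ge0$. The first term is the cost of choosing the shrinkage factors from the data. Pooling neighboring factors reduces its numerator to a power of $\log p$. The larger range of $p$ also gives asymptotically exact coverage of $f$ itself, rather than of its projection, for every $m>0$.

Confidence balls for densities with adaptive radii were constructed by Robins and van der Vaart (2006), Lerasle (2012) and Bull and Nickl (2013). These constructions split the sample or use conservative deviation bounds. Nickl and Szabó (2016) obtain exact coverage in the Gaussian sequence model under self-similarity. The closest limit theorem is due to Robins, Li, Tchetgen Tchetgen and van der Vaart (2016). They prove asymptotic normality, without a rate, for quadratic U-statistics with Fourier and other kernels of dimension $n\ll p\ll n^2$; preliminary estimators come from an independent sample. So the scale $n^2$ is familiar for fixed kernels. What is new here is the limit theorem when the center, the kernel and the variance estimator are all tuned on the same observations, together with the matching bounds in (1).

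## 2 Review of the REACT Method

The method of Beran and Dümbgen (1998) and Beran (2000) starts from unbiased estimates $\widehat\theta_j$ of coefficients $\theta_j$, with variances $\sigma_j^2/n$. A monotone modulator is an element of
$$\Lambda_p=\{\lambda:1\ge\lambda_1\ge\dots\ge\lambda_p\ge0\}.$$
The estimator $(\lambda_j\widehat\theta_j)$ has loss and risk
$$L_p(\lambda)=\sum_{j=1}^p(\lambda_j\widehat\theta_j-\theta_j)^2,\qquad R_p(\lambda)=\sum_{j=1}^p\Big[\lambda_j^2\frac{\sigma_j^2}n+(1-\lambda_j)^2\theta_j^2\Big].$$
If $\widehat\sigma_j^2$ is unbiased for $\sigma_j^2$, then
$$S_p(\lambda)=\sum_{j=1}^p\Big[\lambda_j^2\frac{\widehat\sigma_j^2}n+(1-\lambda_j)^2\Big(\widehat\theta_j^2-\frac{\widehat\sigma_j^2}n\Big)\Big]$$
is unbiased for the risk. Let $\widehat\lambda$ be a measurable minimizer of $S_p$ over $\Lambda_p$, and let the oracle $\widetilde\lambda$ minimize $R_p$. For independent Gaussian errors, Beran and Dümbgen show that $L_p-S_p$ is nearly Normal at $\widetilde\lambda$ and changes little between $\widetilde\lambda$ and $\widehat\lambda$. This gives an upper confidence bound for $L_p(\widehat\lambda)$, and hence a ball. We follow the same outline.

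## 3 Density Estimation

Let $Y_1,\dots,Y_n$, $n\ge3$, be independent with density $f=1+\sum_{j\ge1}\theta_j\phi_j$ on $[0,1]$, where $\phi_j(y)=\sqrt2\cos(j\pi y)$. Let $\widehat\theta_j$ and $\widehat\sigma_j^2$ be the sample mean and the unbiased sample variance of the $\phi_j(Y_i)$. Put
$$\widehat f=1+\sum_{j\le p}\widehat\lambda_j\widehat\theta_j\phi_j,\qquad f_p=1+\sum_{j\le p}\theta_j\phi_j,\qquad d=nR_p(\widetilde\lambda),\qquad\ell=\log(ep).$$
For a modulator $\lambda$ write $a=2\lambda-1$ and $\mu=1-\lambda$, with hats and tildes carried along.

Let $\mathbb Uh$ denote the average of a kernel $h$ over all ordered tuples of observations with distinct indices. For $u,u'\in\mathbb R^p$ define
$$K_u(x,y)=\sum_{j\le p}u_j\phi_j(x)\phi_j(y),\qquad\widehat B(u,u')=\mathbb U[K_u(y_1,y_2)K_{u'}(y_1,y_3)]-(\mathbb UK_u)(\mathbb UK_{u'}).$$
The variance estimator and the pivot are
$$\widehat v_0=2\,\mathbb U[K_{\widehat a}^2]+4n\widehat B(\widehat\mu,\widehat\mu)\,1\{p\le n^{3/2}\},\qquad\widehat v=\max(\widehat v_0,p/\ell),\qquad\widehat Z=\frac{n(L_p(\widehat\lambda)-S_p(\widehat\lambda))}{\sqrt{\widehat v}}.$$
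Computing $\widehat v$ requires no knowledge of the smoothness or the bounds of $f$. Write $\Delta(f)=\sup_x|P_f(\widehat Z\le x)-\Phi(x)|$.

**THEOREM 3.1.** *For each $M>1$ there are constants $c_0,C>0$ with the following property. Suppose that $f\le M$ and that*
$$f\ge1/M\quad\text{or}\quad d\le c_0p.\tag{2}$$
*Then, for all $n\ge 3$ and $p\ge1$,*
$$\Delta(f)\le C\epsilon,\qquad\epsilon\equiv\frac{d^{1/3}+\ell^8}{\sqrt p}+\frac{\sqrt p}n.\tag{3}$$

Since $d\le2p$, the bound tends to zero whenever $p\to\infty$ and $p=o(n^2)$. Condition (2) cannot be omitted (Example 5.2).

Let $\Theta(m,C_0)=\{\theta:\sum j^{2m}\theta_j^2\le C_0\}$. Truncating the series at $n^{1/(2m+1)}$ shows that on this set
$$d=O(k),\qquad k\equiv\min(p,n^{1/(2m+1)}).\tag{4}$$
So no lower bound on $f$ is needed once $p\gg n^{1/(2m+1)}$. The next theorem shows that (3) has the right order.

**THEOREM 3.2.** *Fix $m\ge0$, $C_0>0$ and $M>1$. Let $\mathcal F$ consist of the densities with $1/M\le f\le M$ and $\theta\in\Theta(m,C_0)$. There are positive $c,C,p_0$, depending only on $(m,C_0,M)$, such that for $p_0\le p\le n^2/p_0$,*
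$$c\Big(\frac{k^{1/3}}{\sqrt p}+\frac{\sqrt p}n\Big)\le\sup_{f\in\mathcal F}\Delta(f)\le C\Big(\frac{k^{1/3}}{\sqrt p}+\frac{\sqrt p}n\Big).$$
*In particular, within this range $\widehat Z$ converges uniformly to $N(0,1)$ if and only if $p\to\infty$ and $p=o(n^2)$.*

The cube-root term can be removed by a small change in the estimator. Partition $\{1,\dots,p\}$ into consecutive blocks, where a block starting at $i$ ends at $\min(p,\lfloor(1+1/\ell)i\rfloor)$. Let $\Lambda_p^\circ$ be the set of monotone modulators that are constant on each block.

**THEOREM 3.3.** *Let $f\le M$, and replace $\Lambda_p$ by $\Lambda_p^\circ$ in the definitions of $\widehat\lambda$, $\widetilde\lambda$ and $d$. Then $d$ increases by a factor of at most $1+C/\ell$, where $C=C(M)$, and Theorem 3.1 holds with $\epsilon=\ell^8/\sqrt p+\sqrt p/n$.*

For $p=n$ this improves the worst-case error over bounded densities satisfying (2) from order $n^{-1/6}$ to $O(n^{-1/2}\log^8n)$. Finally, let $z_\alpha=\Phi^{-1}(1-\alpha)$ and define
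$$\widehat s=S_p(\widehat\lambda)+\frac{z_\alpha\sqrt{\widehat v}}n,\qquad\mathcal C_p=\Big\{g\in L_2[0,1]:\int(g-\widehat f)^2\le\widehat s\Big\}.$$

**THEOREM 3.4.** *Let $0<\alpha<1/2$, $p\to\infty$ and $p=o(n^2)$.*

1. *$\liminf_n\inf_{f\le M}P_f(f_p\in\mathcal C_p)\ge1-\alpha$. Under (2) the coverage is within $C\epsilon$ of $1-\alpha$.*
2. *Uniformly over $f\le M$, the squared radius satisfies $\widehat s=R_p(\widetilde\lambda)+O_P(\sqrt p/n)$.*
3. *If $m>0$ and $p/n^{2/(4m+1)}\to\infty$, then $P_f(f\in\mathcal C_p)\to1-\alpha$ uniformly over $f\le M$ with $\theta\in\Theta(m,C_0)$.*

Part 1 covers the whole class considered by JGW, since that class is uniformly bounded. The hypothesis of part 3 is compatible with $p=o(n^{1/3})$ only if $m>5/4$.

## 4 Proof of the Theorems

Throughout, $f\le M$, and $c,C$ are positive constants depending only on $M$ unless stated otherwise. We may assume that $\epsilon$ is less than a small constant depending on $M$. In particular $p$ is large and $p\le n^2$. The published inequalities (A1)–(A3) that we use are stated in the Appendix.

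Products and functions of vectors are taken coordinatewise. Define
$$\psi_j=\phi_j-\theta_j,\quad t=\sqrt n\,\theta,\quad\xi=\sqrt n(\widehat\theta-\theta),\quad w=t^2+\sigma^2,\quad\widehat w=n\widehat\theta^2,\quad V=\widehat\sigma^2-\sigma^2,$$
$$Q=\xi^2-\widehat\sigma^2=\frac1{n-1}\sum_{i\ne l}\psi(Y_i)\psi(Y_l),$$
all in $\mathbb R^p$. Let $\Sigma=(\sigma_{ij})$ be the covariance matrix of $\psi(Y_1)$, and let $\xi'$ be an independent copy of $\xi$. We write $|u|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q(P)$ norm, and
$$|u|_w^2=\sum_jw_ju_j^2,\qquad|u|_{TV}=|u_p|+\sum_{j<p}|u_j-u_{j+1}|,\qquad u(I)=\sum_{j\in I}u_j.$$
Expanding squares gives $\widehat w-w=Q+2t\xi+V$ and
$$T(\lambda)\equiv n(L_p-S_p)(\lambda)=\langle a,Q\rangle-2\langle\mu,t\xi\rangle,\tag{5}$$
$$n(S_p-R_p)(\lambda)=\langle\mu^2,Q+2t\xi\rangle+\langle\lambda^2,V\rangle.\tag{6}$$
Let $g_u=\sum u_j\theta_j\phi_j=\mathbb EK_u(\cdot,Y_1)$, let $H_u(x,y)=\sum u_j\psi_j(x)\psi_j(y)$, and let $B(u,u')=\operatorname{Cov}(g_u(Y_1),g_{u'}(Y_1))$. Then
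$$T(\widetilde\lambda)=\frac2{n-1}\sum_{i<l}H_{\widetilde a}(Y_i,Y_l)-2\sum_i(g_{\widetilde\mu}(Y_i)-\mathbb Eg_{\widetilde\mu}),\tag{7}$$
$$v\equiv\operatorname{Var}T(\widetilde\lambda)=\frac{2n}{n-1}\mathbb EH_{\widetilde a}^2+4nB(\widetilde\mu,\widetilde\mu).$$

The argument has five steps.

Step 1. Bound the kernels and show that $v\asymp p$ (Lemmas 4.1 and 4.2).

Step 2. Bound $T(\widehat\lambda)-T(\widetilde\lambda)$ (Lemmas 4.3 and 4.4).

Step 3. Linearize the variance estimator (Lemma 4.5).

Step 4. Apply the normal approximation in Theorem A.1.

Step 5. Obtain the lower bound from the bias of the pivot (Lemma 4.6).

LEMMA 4.1. *(a) We have $c\le\sigma_j^2\le2$ and $\Sigma\preceq MI$. If $f\ge1/M$, then $\Sigma\succeq I/M$.*

*(b) Let $\kappa(x,y)=\min(p,|x-y|^{-1})$. Then $|K_u|\le2|u|_{TV}\,\kappa$. Uniformly in $x$, the first, second and fourth moments of $\kappa(x,Y_1)$ are at most $C\ell$, $Cp$ and $Cp^3$. Consequently $|g_u|\le C|u|_{TV}\,\ell$ and $|H_u|\le C|u|_{TV}(\kappa+\ell)$.*

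*(c) For every seminorm $\nu$ and every $q\ge1$, $\|\nu(Q)\|_q\le8\|\nu(\xi\xi')\|_q$.*

*(d) Let $u$ be supported on a set of size $N$. If $|u|^2\le Mn$, then $\|\langle u,\xi\rangle\|_4^2\le C(|u|^2+N)$. If $|u|_\infty\le1$, then $\|\langle u,\xi\xi'\rangle\|_4^2\le CN$ and $\|\langle u,Q\rangle\|_4^2\le CN$.*

PROOF. (a) The matrix bounds follow from $u^T\Sigma u=\min_z\int(\sum u_j\phi_j-z)^2f$. The law of $\phi_j(Y_1)$ is at most $M$ times a fixed arcsine law. So every sufficiently short interval has probability at most $1/2$, and $\sigma_j^2\ge c$.

(b) We have $\phi_j(x)\phi_j(y)=\cos j\pi(x-y)+\cos j\pi(x+y)$. Partial sums of $\cos j\pi z$ are bounded by $1/\operatorname{dist}(z,2\mathbb Z)$, and $\operatorname{dist}(x+y,2\mathbb Z)\ge|x-y|$. Summation by parts gives the bound on $K_u$, and integration gives the rest.

(c) This is the usual decoupling argument. For a uniformly random subset $A$ of $\{1,\dots,n\}$, we have $\sum_{i\ne l}=4\mathbb E_A\sum_{i\in A,l\notin A}$. For fixed $A$, the sum $\sum_{i\in A,l\notin A}\psi(Y_i)\psi(Y_l)$ has the law of a conditional expectation of $n\xi\xi'$. Apply Jensen's inequality twice.

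(d) For centered $G$,
$$\mathbb E\Big(n^{-1/2}\sum_iG(Y_i)\Big)^4\le3(\mathbb EG^2)^2+n^{-1}\mathbb EG^4.$$
Taking $G=\langle u,\psi\rangle$, for which $G^2\le8N|u|^2$, gives $\mathbb E\langle u,\xi\rangle^4\le C|u|^4(1+N/n)$. This proves the first claim. If $|u|_\infty\le1$, conditioning on $\xi'$ gives
$$\mathbb E\langle u,\xi\xi'\rangle^4\le C\,\mathbb E|u\xi'|^4+n^{-1}\sup_y\mathbb E\langle u\psi(y),\xi'\rangle^4\le CN^2(1+N/n^2)\le CN^2.$$
The bound for $Q$ follows from (c). □

LEMMA 4.2. *We have $d\le\min(2p,Mn)$, $|\widetilde\lambda|^2+|\widetilde\mu t|^2\le Cd$ and*
$$\sum_jw_j\widetilde\lambda_j\widetilde\mu_j=d,\qquad\sum_jw_j\widetilde\mu_j\le2p.\tag{8}$$
*Moreover $v\le\|T(\widetilde\lambda)\|_4^2\le Cp$. If (2) holds with $c_0$ small enough, then $v\ge cp$.*

PROOF. The first bound follows by trying $\lambda\equiv1$ and $\lambda\equiv0$, and the second from the definition of $d$. The vector $\widetilde\lambda$ is the nonincreasing least squares fit to $t^2/w\in[0,1]^p$ with weights $w$. On each of its level sets $I$ it therefore equals $t^2(I)/w(I)$, and $\widetilde\mu$ equals $\sigma^2(I)/w(I)$. Summing over level sets gives (8), and also $|\widetilde\mu t|^2=\sum\sigma_j^2\widetilde\lambda_j\widetilde\mu_j$. The bound on $\|T(\widetilde\lambda)\|_4$ follows from Lemma 4.1(d).

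Note that $\mathbb EH_u^2=\sum_{i,j}u_iu_j\sigma_{ij}^2=\operatorname{tr}[(\operatorname{diag}(u)\Sigma)^2]$. If $f\ge1/M$, this is at least $|u|^2/M^2$, and so
$$v\ge c\sum_j(\widetilde a_j^2+4\widetilde\lambda_j\widetilde\mu_j)=cp.$$
In general $\mathbb EH_{\mathbf 1}^2\ge\sum\sigma_j^4$, where $\mathbf 1=(1,\dots,1)$. Hence $\|H_{\widetilde a}\|_2\ge\|H_{\mathbf 1}\|_2-2\|H_{\widetilde\lambda}\|_2\ge c\sqrt p-C\sqrt d$, which handles the case $d\le c_0p$. □

For Step 2, set
$$\rho=d^{1/3}+\ell^4(1+\sqrt{p/n}),\qquad\Lambda'=\Big\{\lambda\in\Lambda_p:\sum_jw_j\mu_j\le20p\Big\}.$$
Then $\rho\le C\epsilon\sqrt p$, and $\Lambda'$ is a convex set containing $\widetilde\lambda$. Let $\mathcal U_r$ consist of the vectors $\chi(\lambda)-\chi(\widetilde\lambda)$, where $\lambda\in\Lambda'$, $|\lambda-\widetilde\lambda|_w\le r$, and $\chi$ is 1-Lipschitz on $[0,1]$. Each $u\in\mathcal U_r$ satisfies $|u|_w\le r$, $|u|\le Cr$ and $|u|_{TV}\le3$. Define the seminorm $\nu_r(z)=\sup_{u\in\mathcal U_r}|\langle u,z\rangle|$.

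LEMMA 4.3. *Let $r^2\ge\rho$, and let $b\in\mathbb R^p$ satisfy $b_j^2\le w_j$ and $|b|^2\le Mn$. Then*
$$\|\nu_r(Q)\|_\ell+\|\nu_r(b\xi)\|_\ell\le Cr\sqrt\rho.$$

PROOF. We first show that
$$\mathbb E\nu_r(z)\le Cr\sqrt\rho\qquad\text{for }z=b\xi\text{ and for }z=\xi\xi'.\tag{9}$$
We work with level sets, a standard device in isotonic estimation (Groeneboom 1985).

For $s\in(0,1)$ let $\pi(s,y)=w(\{j:|\widetilde\lambda_j-s|\le1/y\})$. Let $y(s)$ be the least $y\in\{1,2,4,\dots\}$ such that
$$\min\{\pi(s,y),\,22p/(1-s)\}\le y^2.$$
Suppose $2/y\le h\le1/2$ and $s\in[h,1-h]$. Every index counted in $\pi(s,y)$ then has $\widetilde\lambda_j\widetilde\mu_j\ge h/4$. By (8), $\int_h^{1-h}\pi(s,y)\,ds\le8d/(hy)$. Markov's inequality with $h=2/y+\sqrt{d/y^3}$ now gives
$$\operatorname{Leb}\{s:y(s)>y\}\le C\min\{1,\ y^{-1}+\sqrt{d/y^3},\ p/y^2\};$$
the middle bound is trivial if this $h$ exceeds $1/2$. Multiplying by $y$ and summing over dyadic $y$ yields
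$$\int_0^1y(s)\,ds\le C(d^{1/3}+\ell)\le C\rho.\tag{10}$$

For $\lambda\in\Lambda'$ let $I_s$ be the symmetric difference of $\{j:\lambda_j>s\}$ and $\{j:\widetilde\lambda_j>s\}$. It belongs to the nonrandom family $\mathcal I_s$ of intervals that have one end at the place where $\widetilde\lambda$ crosses $s$. For $j\in I_s$ we have $\mu_j+\widetilde\mu_j\ge1-s$, so $w(I_s)\le22p/(1-s)$. The definition of $y(s)$ therefore implies
$$\frac{w(I_s)}{y(s)}\le y(s)+\sum_{j\in I_s}w_j|\widetilde\lambda_j-s|.$$
The last sum integrates over $s$ to $|\lambda-\widetilde\lambda|_w^2/2$. Also $|\langle\chi(\lambda)-\chi(\widetilde\lambda),z\rangle|\le\int_0^1|z(I_s)|\,ds$. Hence, for any $A>0$,
$$\nu_r(z)\le\int_0^1\max_{I\in\mathcal I_s}\Big(|z(I)|-\frac{w(I)}{Ay(s)}\Big)_+ds+\frac{C\rho+r^2}A.\tag{11}$$

By Lemma 4.1(d), $\mathbb Ez(I)^4\le Cw(I)^2$ for all intervals $I$. By (A1), the maximum of $|z(I)|$ over $I\in\mathcal I_s$ with $w(I)\le x$ has fourth moment at most $Cx^2$. Put $\beta=Ay(s)$. Intervals with $w(I)\le\beta^2$ contribute at most $C\beta$ to the expected integrand in (11). Those with $2^i\beta^2<w(I)\le2^{i+1}\beta^2$ contribute at most $C4^i\beta^4/(2^i\beta)^3=C2^{-i}\beta$. So the expected integrand is at most $CAy(s)$. Using (10) and taking $A=r/\sqrt\rho$ proves (9).

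We next pass to $\ell$th moments. Since $\nu_r(bz)\le r|z|$ and $\nu_r(b\psi(y))\le Cr\sqrt n$, inequality (A2) gives $\|\nu_r(b\xi)\|_\ell\le Cr(\sqrt\rho+\ell)$, as required.

For $Q$ it suffices to treat $\xi\xi'$. Let $\bar\nu(z)=\mathbb E\nu_r(\xi z)$, a seminorm bounded by $Cr|z|$. Summation by parts and the second part of (A1) give $\bar\nu(\psi(y))\le C\ell\sqrt p$ for all $y$. By (A2) and (9),
$$\|\bar\nu(\xi')\|_\ell\le C(r\sqrt\rho+\ell^2\sqrt{p/n}).$$
Hoeffding's inequality gives $\|\,|\xi'|_\infty\|_\ell\le C\sqrt\ell$. Applying (A2) conditionally on $\xi'$, we get
$$\|\nu_r(\xi\xi')\|_\ell\le C\Big(\|\bar\nu(\xi')\|_\ell+r\ell+\frac\ell{\sqrt n}\big\|\max_i\nu_r(\psi(Y_i)\xi')\big\|_\ell\Big).$$
If $p\le n$, the last term is at most $Cr\ell^{3/2}$, because $\nu_r(\psi(y)\xi')\le Cr\sqrt p\,|\xi'|_\infty$. If $p>n$, then $n^{1/\ell}\le e$, and one more application of (A2) gives
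$$\big\|\max_i\nu_r(\psi(Y_i)\xi')\big\|_\ell\le e\sup_y\|\nu_r(\psi(y)\xi')\|_\ell\le C(\ell\sqrt p+r\ell\sqrt{p/n}).$$
Since $p\le n^2$, in both cases $\|\nu_r(\xi\xi')\|_\ell\le C(r\sqrt\rho+r\ell^2+\ell^2\sqrt{p/n})\le Cr\sqrt\rho$. □

LEMMA 4.4. *Let $r=C_1\sqrt\rho$ with $C_1=C_1(M)$ large enough. With probability at least $1-C/p$, we have $\widehat\lambda\in\Lambda'$, $|\widehat\lambda-\widetilde\lambda|_w\le r$, and*
$$|T(\widehat\lambda)-T(\widetilde\lambda)|+n|S_p(\widehat\lambda)-S_p(\widetilde\lambda)|\le C\rho,\tag{12}$$
$$|\langle\widehat\lambda^2-\widetilde\lambda^2,V\rangle|\le C(\sqrt\epsilon\,r^2+r\sqrt\ell).\tag{13}$$

PROOF. Outside an event of probability $C/p$,
$$|\xi|^2\le5p,\qquad|V|_\infty\le C\sqrt{\ell/n},\qquad\nu_r(Q)+\nu_r(t\xi)\le Cr\sqrt\rho.$$
The first bound follows from $\widehat\sigma_j^2\le4$ and Chebyshev's inequality for $\sum Q_j$. The second is Hoeffding's inequality for the U-statistics $\widehat\sigma_j^2$. The third follows from Lemma 4.3 and Markov's inequality.

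We have $nS_p=\sum(\widehat w_j\mu_j^2-2\widehat\sigma_j^2\mu_j+\widehat\sigma_j^2)$. Comparing $\widehat\mu$ with $(\widehat\mu-h)_+$ as $h\downarrow0$ gives $\sum\widehat w_j\widehat\mu_j\le\sum\widehat\sigma_j^2\le4p$. Since $w_j\le2+2\widehat w_j+2\xi_j^2$, it follows that $\widehat\lambda\in\Lambda'$.

Now take any $\lambda\in\Lambda'$ with $|\lambda-\widetilde\lambda|_w\le r$. By Lemma 4.2,
$$|\langle\lambda^2-\widetilde\lambda^2,V\rangle|\le C\sqrt{\ell/n}\,(r^2+r\sqrt d)\le C(\sqrt\epsilon\,r^2+r\sqrt\ell).$$
Because $\widetilde\lambda$ is a projection onto a convex set, $n(R_p(\lambda)-R_p(\widetilde\lambda))\ge|\lambda-\widetilde\lambda|_w^2$. So (6) gives
$$n(S_p(\lambda)-S_p(\widetilde\lambda))\ge|\lambda-\widetilde\lambda|_w^2-C(r\sqrt\rho+\sqrt\epsilon\,r^2),$$
where $C$ does not depend on $C_1$. For large $C_1$ and small $\epsilon$, the right side is positive when $|\lambda-\widetilde\lambda|_w=r$. Convexity of $S_p$ and of $\Lambda'$ then forces $|\widehat\lambda-\widetilde\lambda|_w<r$. The last two displays and (5) give (12) and (13). □

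For Step 3, define
$$X=2(\mathbb U[K_{\widetilde a}^2]-\mathbb EK_{\widetilde a}^2),\qquad\rho'=\ell\sqrt\rho+\ell^4(1+\sqrt{p/n})\le2\rho.$$
By Lemma 4.1(b), the Hoeffding decomposition of $X$ has the form
$$X=\frac4n\sum_ih_1(Y_i)+\frac4{n(n-1)}\sum_{i<l}h_2(Y_i,Y_l),\qquad|h_1|\le Cp,\quad|h_2|\le Cp\kappa.\tag{14}$$
Hence $\|X\|_2\le Cp(n^{-1/2}+\sqrt p/n)\le Cp\epsilon$.

LEMMA 4.5. *With probability at least $1-C\epsilon^2$, $\ |\widehat v_0-v-X|\le C\sqrt p\,\rho'$.*

PROOF. We work on the event of Lemma 4.4, noting that $1/p+1/n+p/n^2\le C\epsilon^2$. Write $\delta=\widehat\lambda-\widetilde\lambda$. Since $\operatorname{Var}(\mathbb U\kappa)\le C(\ell^2/n+p/n^2)$, we may also assume $\mathbb U\kappa\le C\ell$. Then
$$|\mathbb U[K_{\widehat a}^2]-\mathbb U[K_{\widetilde a}^2]|\le\sup|K_{2\delta}|\cdot\mathbb U|K_{\widehat a+\widetilde a}|\le C\ell\sum_j|\delta_j|\le C\ell\sqrt{p\rho}.$$
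Orthogonality of the Hoeffding components gives $|\mathbb EK_{\widetilde a}^2-\frac n{n-1}\mathbb EH_{\widetilde a}^2|\le C(\ell^2+p/n)$. This settles the first term of $\widehat v_0$. If $p>n^{3/2}$ we are done, because $nB(\widetilde\mu,\widetilde\mu)\le Cn\le Cp/\sqrt n$.

Assume $p\le n^{3/2}$. Since $0\le nB(u,u)\le M|ut|^2$, we have $n|B(\widehat\mu,\widehat\mu)-B(\widetilde\mu,\widetilde\mu)|\le C\sqrt{p\rho}$. It remains to compare $\widehat B$ with $B$. We claim that if $u,u'$ are fixed, with $|u|_{TV},|u'|_{TV}\le2$ and $|ut|^2,|u't|^2\le p$, then with probability at least $1-Cp^{-3}$,
$$n|\widehat B(u,u')-B(u,u')|\le C\ell^4(\sqrt p+p/\sqrt n).\tag{15}$$

Apply (A3) with $q=3\ell$ to $h=K_u(y_1,y_2)K_{u'}(y_1,y_3)$. Up to interchanging $u$ and $u'$, the conditional expectations of $h$ given one or two arguments are
$$g_ug_{u'}(y_1),\quad\int K_u(x,y_2)g_{u'}(x)f(x)dx,\quad K_u(y_1,y_2)g_{u'}(y_1),\quad\int K_u(x,y_2)K_{u'}(x,y_3)f(x)dx.$$
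We have $|g_u|\le C\ell$ and $\|g_u\|_2\le C\sqrt{p/n}$, and the integral operator with kernel $K_u$ has norm at most 2 on $L_2[0,1]$. Together with Lemma 4.1(b), this gives the following bounds, up to constants.

| $\#I+\#J$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $N_{I,J}(h)$ | $\ell\sqrt{p/n}$ | $\ell\sqrt p$ | $p$ | $\ell p$ | $p^{3/2}$ | $p^2$ |

As $p\le n^{3/2}$, each entry times $n^{1-(\#I+\#J)/2}$ is at most $C\ell(\sqrt p+p/\sqrt n)$. So by Markov's inequality $n|\mathbb Uh-\mathbb Eh|$ obeys the bound in (15). In the same way (A3) gives $|\mathbb UK_u-\mathbb EK_u|\le C\ell^2\sqrt p/n$, while $|\mathbb EK_u|\le C\sqrt{p/n}$. This controls the product term in $\widehat B$ and proves (15).

For $1\le i\le p$, let $e_i$ be the indicator of $\{i,\dots,p\}$, and let $\omega_i=(1+\langle w,e_i\rangle/p)^{1/2}$. With probability at least $1-C/p$, (15) holds simultaneously for all pairs of the vectors $e_i/\omega_i$. Now $\widehat\mu=\int_0^11\{\widehat\mu>s\}\,ds$. Each nonzero integrand is some $e_i$, and $\widehat\lambda\in\Lambda'$ gives $\omega_i\le(1+20/s)^{1/2}$ for it. This bound is integrable in $s$. By bilinearity, (15) holds at $u=u'=\widehat\mu$ with a larger constant. □

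PROOF OF THEOREM 3.1. By Lemma 4.2, $v\asymp p$. Let $\eta=X/v$, so that $\|\eta\|_2\le C\epsilon$. Outside an event of probability $C\epsilon$, we have $\eta^2\le\epsilon$ and the conclusions of Lemmas 4.4 and 4.5. In that case $\widehat v=\widehat v_0$ and
$$\sqrt{\widehat v/v}=1+\eta/2+O(\epsilon),\qquad T(\widehat\lambda)=T(\widetilde\lambda)+O(\epsilon\sqrt v).$$
Fix $|x|\le\epsilon^{-1/2}$ and let $W_x=T(\widetilde\lambda)-xX/(2\sqrt v)$. Up to an error $C\epsilon$, the probability $P(\widehat Z\le x)$ lies between the two numbers
$$P\big(W_x/\sqrt v\le x\pm C(1+|x|)\epsilon\big).$$
By (7), (14) and Lemmas 4.1 and 4.2, $W_x$ satisfies the hypotheses of Theorem A.1 with a constant that does not depend on $x$. Its standard deviation is $\sqrt v(1+O(|x|\epsilon))$. So both numbers equal
$$\Phi\big(x+O((1+x^2)\epsilon)\big)+O(\epsilon)=\Phi(x)+O(\epsilon).$$
The range $|x|>\epsilon^{-1/2}$ follows by monotonicity. □

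For Step 5, put
$$Z=\frac{T(\widetilde\lambda)}{\sqrt v},\qquad\Xi=\frac{T(\widehat\lambda)-T(\widetilde\lambda)}{\sqrt v}.$$
The mean of $\Xi$ is a normalized version of the excess optimism of Tibshirani and Rosset (2019). Let $\Omega$ be the event that $|\eta|\le\epsilon^{1/4}$ and that the conclusions of Lemmas 4.4 and 4.5 hold. Under (2), $P(\Omega^c)\le C\epsilon^{3/2}$.

LEMMA 4.6. *Assume (2), and let $\beta(f)=\mathbb E[\Xi1_\Omega]-\frac12\mathbb E[Z\eta]$. For every $A\ge1$,*
$$|\beta(f)|\le C\big(A\Delta(f)+\epsilon/A+\rho'/\sqrt p+A\epsilon^{5/4}\big).$$

PROOF. Let $\varphi(x)=e^{-x^2/(2A^2)}$ and $F(x)=x\varphi(x)$. The function $F$ is odd and has total variation at most $CA$, so $|\mathbb EF(\widehat Z)|\le CA\Delta(f)$. Since $x\varphi-\varphi'=(1+A^{-2})F$, the second part of Theorem A.1 gives $|\mathbb EF(Z)|\le C\epsilon/A$. On $\Omega$ we have $|\Xi|\le C\epsilon$ and
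$$\widehat Z-Z=\Xi-\tfrac12Z\eta+O\big((1+|Z|)(\epsilon^{1/4}|\eta|+\rho'/\sqrt p)\big).$$
As $|F'(x)-1|\le C|x|/A$, on $\Omega$ we also have
$$|F(\widehat Z)-F(Z)-(\widehat Z-Z)|\le CA^{-1}(1+Z^2)(\epsilon+|\eta|).$$
Take expectations over $\Omega$, using $\|Z\|_4\le C$ and $\|\eta\|_2\le C\epsilon$. On $\Omega^c$ use $|F|\le A$ and $\mathbb E[|Z\eta|1_{\Omega^c}]\le C\epsilon P(\Omega^c)^{1/4}$. □

PROOF OF THEOREM 3.2. Constants may now depend on $(m,C_0,M)$, and $o(\cdot)$ refers to $\min(p,n^2/p)\to\infty$. Let $\epsilon_*=(k^{1/3}+p/n)/\sqrt p$. Since $k\ge p^{1/(4m+2)}$, we have $\ell^8=o(k^{1/3})$. By (4), $\epsilon\le C\epsilon_*$ on $\mathcal F$, which proves the upper bound.

Also $\rho'\le C\ell^4(k^{1/3}+p/n)^{1/2}$, so $\rho'/\sqrt p=o(\epsilon_*)$. By Lemma 4.6 with a large fixed $A$, it suffices to find $f\in\mathcal F$ with $\beta(f)\ge c\epsilon_*$. We use two densities.

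*The uniform density.* Here $\widetilde\lambda=0$ and $d=0$. Thus $\rho\le\rho'$, and $\Xi=o(\epsilon_*)$ on $\Omega$. Since $\int\phi_i\phi_j\phi_{i+j}=2^{-1/2}$,
$$-\mathbb E[T(0)X]=\frac4{n-1}\mathbb EK_{\mathbf 1}^3=\frac4{n-1}\sum_{i,j,l\le p}\Big(\int\phi_i\phi_j\phi_l\Big)^2\ge\frac{p(p-1)}{n-1}.$$
Hence
$$\beta(f)\ge c\sqrt p/n-o(\epsilon_*).\tag{16}$$

*A staircase of coefficients.* Suppose $p/n\le k^{1/3}$. Let $\gamma>0$ be a small constant to be chosen; until then, $c$ and $C$ do not depend on it. Put $N=\lfloor(\gamma^2k)^{1/3}\rfloor$ and $J=\lfloor k/N\rfloor$. Divide $\{1,\dots,NJ\}$ into consecutive blocks $I_1,\dots,I_N$ of length $J$, and set
$$t_j^2=\gamma(N+1-i)/N\quad(j\in I_i),\qquad t_j=0\quad(j>NJ).$$
Give the $t_j$ the Rudin–Shapiro signs $s_j$, which satisfy $|\sum_{j\le i}s_j\cos jx|\le5\sqrt i$ for all $i$ and $x$ (Rudin 1959). Summation by parts gives $|f-1|\le8\sqrt{\gamma k/n}\le8\sqrt\gamma$. Also $\sum j^{2m}\theta_j^2\le\gamma$. So $f\in\mathcal F$ for small $\gamma$. Moreover $d\le\gamma k$, so eventually $\rho\le2(\gamma k)^{1/3}$.

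We first bound $G\equiv n(S_p(\widetilde\lambda)-S_p(\widehat\lambda))$ from below. We have $\sigma_j^2=1+\theta_{2j}/\sqrt2-\theta_j^2=1+O(n^{-1/2})$ and $N\le n^{1/3}$. So the values of $t_j^2/w_j$ in different blocks are separated from each other, and from zero, by at least $\gamma/(5N)$. The monotone fit $\widetilde\lambda$ is therefore computed separately on each block and keeps these gaps. Also $\widetilde\lambda\le2\gamma$.

Since $N^2\le2\gamma^2J$, we can add $\pm h$ to $\widetilde\lambda$ on each block, with arbitrary signs, and stay in $\Lambda_p$, provided $h=c_1/\sqrt J$ with $c_1\le1/15$. The best choice of signs gives
$$G\ge2h\sum_{i\le N}|\zeta_i|-h^2\sum_{j\le NJ}\widehat w_j,$$
where
$$\zeta_i=\sum_{j\in I_i}(\widehat w_j\widetilde\mu_j-\widehat\sigma_j^2)=\sum_{j\in I_i}\big[\widetilde\mu_j(Q_j+2t_j\xi_j)-\widetilde\lambda_jV_j\big].$$
The second equality holds because $I_i$ is a union of level sets of $\widetilde\lambda$.

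The $V$ terms in $\zeta_i$ have $L_4$ norm $O(J/\sqrt n)=o(\sqrt J)$. The $Q$ terms have variance at least $cJ$, since $\Sigma\succeq I/M$, and they are uncorrelated with the $\xi$ terms. With Lemma 4.1(d), this gives $c\sqrt J\le\|\zeta_i\|_2\le\|\zeta_i\|_4\le C\sqrt J$. By Hölder's inequality and $P(\Omega^c)\to0$, we get $\mathbb E[|\zeta_i|1_\Omega]\ge c\sqrt J$. Since $\mathbb E\widehat w_j\le3$, a small enough $c_1$ yields
$$\mathbb E[G1_\Omega]\ge cN\ge c\gamma^{2/3}k^{1/3}.\tag{17}$$

Next we compare $G$ with $T(\widehat\lambda)-T(\widetilde\lambda)$. Use (5), (6), (13), the inequality $R_p(\widehat\lambda)\ge R_p(\widetilde\lambda)$, and the identity $\widetilde\mu^2-\widehat\mu^2=2(\widehat\lambda-\widetilde\lambda)-(\widehat\lambda^2-\widetilde\lambda^2)$. On $\Omega$ these give
$$T(\widehat\lambda)-T(\widetilde\lambda)\ge G-6\nu_r(t\xi)-|\langle\widehat\lambda^2-\widetilde\lambda^2,Q\rangle|-o(k^{1/3}).$$
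Lemma 4.3 with $b=t/\sqrt{2\gamma}$ gives $\mathbb E\nu_r(t\xi)\le C\sqrt\gamma\,\rho$.

For the $Q$ term write $x^2=\min(x,4\gamma)^2+(x^2-16\gamma^2)_+$. The first summand is $8\gamma$-Lipschitz, so it contributes at most $8\gamma\nu_r(Q)$, which has mean at most $C\gamma\rho$. The second vanishes at $\widetilde\lambda$. At $\widehat\lambda$ it gives a nonincreasing vector in $[0,1]^p$, which is nonzero only where $\widehat\lambda_j-\widetilde\lambda_j>2\gamma$. On $\Omega$ its contribution is therefore at most $\max_{i\le C\rho/\gamma^2}|Q_1+\dots+Q_i|$. By (A1), this has mean at most $C\sqrt\rho/\gamma=o(k^{1/3})$.

Combining these bounds with (17),
$$\sqrt v\,\mathbb E[\Xi1_\Omega]\ge(c\gamma^{2/3}-C\gamma^{5/6}-o(1))\,k^{1/3}.$$
Fix $\gamma$ so that $c\gamma^{2/3}>C\gamma^{5/6}$. Since $|\mathbb EZ\eta|\le C(n^{-1/2}+\sqrt p/n)$ and $n^{-1/2}=o(\epsilon_*)$, there is $c_2>0$ with
$$\beta(f)\ge c_2k^{1/3}/\sqrt p-C\sqrt p/n-o(\epsilon_*).\tag{18}$$
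Use (18) when $p/n$ is below a sufficiently small multiple of $k^{1/3}$, and (16) otherwise. □

PROOF OF THEOREM 3.3. On each block, replace the unrestricted oracle $\widetilde\lambda$ by its first value, and call the result $\lambda'$. Then $\lambda'\ge\widetilde\lambda$, so the squared bias does not increase. The size of each set $\{j:\widetilde\lambda_j>s\}$ grows by a factor of at most $1+1/\ell$. Hence $|\lambda'|^2-|\widetilde\lambda|^2\le|\widetilde\lambda|^2/\ell\le Cd/\ell$, which proves the first claim.

For the second claim, repeat the proof of Theorem 3.1 over $\Lambda_p^\circ$ with $\rho=\ell^4(1+\sqrt{p/n})$. This class is convex and closed under $\mu\mapsto(\mu-h)_+$. Its oracle is a monotone fit to the block ratios $t^2(I)/w(I)$, so it has the same level-set identities. The term $d^{1/3}$ was needed only for (9). There are at most $C\ell^2$ blocks, and every $u\in\mathcal U_r$ is now constant on blocks. So the Cauchy–Schwarz inequality gives (9) directly:
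$$\mathbb E\nu_r(z)\le r\Big(\sum_{\text{blocks }I}\frac{\mathbb Ez(I)^2}{w(I)}\Big)^{1/2}\le Cr\ell.\qquad\square$$

PROOF OF THEOREM 3.4. The events $\{f_p\in\mathcal C_p\}$ and $\{\widehat Z\le z_\alpha\}$ coincide. By Theorem 3.1, only the case $d>c_0p$ remains in part 1. In that case $p\le Cn$ and $\epsilon\le Cp^{-1/6}$. Lemmas 4.4 and 4.5 do not use (2), and they give
$$T(\widehat\lambda)=T(\widetilde\lambda)+O_P(p^{1/3}),\qquad\widehat v_0=v+O_P(p^{5/6}).$$
If $v\ge p/\ell^2$, then $\widehat v\ge v(1-o_P(1))$, and $T(\widehat\lambda)/\sqrt v$ is asymptotically standard Normal by Theorem A.1. If $v<p/\ell^2$, then $T(\widehat\lambda)=o_P(\sqrt{p/\ell})$, so $\widehat Z\to0$ and the coverage tends to one. All these estimates are uniform.

For part 2, (6) and Lemmas 4.1 and 4.2 give
$$\|nS_p(\widetilde\lambda)-d\|_2\le C(\sqrt p+d/\sqrt n)\le C\sqrt p.$$
Now apply (12) and $\widehat v=O_P(p)$.

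In part 3, (4) gives $d=o(p)$, so (2) holds and $\widehat v\ge cp$ with probability tending to one. We have $0\le\int(\widehat f-f)^2-L_p(\widehat\lambda)\le C_0p^{-2m}=o(\sqrt p/n)$. So $f\in\mathcal C_p$ exactly when $\widehat Z+o_P(1)\le z_\alpha$, and Theorem 3.1 applies. □

## 5 Examples

**Example 5.1 (the original studentization).** In our notation, the pivot in JGW's Theorem 3.1 is $T(\widehat\lambda)/\sqrt{n\widehat\tau^2}$, where
$$n\widehat\tau^2=\sum_j(2\widehat a_j^2-4\widehat\mu_j^2)\widehat\sigma_j^4+4u^T\widehat\Sigma u,\qquad u=\sqrt n\,\widehat\mu\widehat\theta,$$
and $\widehat\Sigma$ is the sample covariance matrix. As in their proof, $\widehat\lambda$ minimizes $S_p$.

Take $f=1+\theta_1\phi_1$ with $0<\theta_1<2^{-1/2}$, and let $p\to\infty$ with $p=o(n^{1/3})$. The matrix $\Sigma$ is tridiagonal with off-diagonal entries $\theta_1/\sqrt2$, so $\operatorname{tr}\Sigma^2\sim p(1+\theta_1^2)$. Since $d\le2$, we get $v\sim2p(1+\theta_1^2)$.

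Lemma 4.4 gives $|\widehat\lambda|^2+|\widehat\mu t|^2=O_P(\ell^4)$, and hence $|u-\xi|=o_P(\sqrt p)$. The Frobenius norm of $\widehat\Sigma-\Sigma$ is $O_P(p/\sqrt n)=o_P(1)$. The variable $\xi^T\Sigma\xi$ has mean $\operatorname{tr}\Sigma^2$ and variance $O(p+p^2/n)$. Thus $n\widehat\tau^2/p\to2+4\theta_1^2$ in probability. By Theorem 3.1 and Lemma 4.5, the original pivot converges to
$$N\Big(0,\frac{1+\theta_1^2}{1+2\theta_1^2}\Big).$$
The off-diagonal covariances therefore matter at first order.

**Example 5.2 (condition (2)).** Let $f_0(y)=1-\cos\pi y$, and let $F_N(y)=1+2\sum_{j<N}(1-j/N)\cos j\pi y$ be the Fejér density. Put $f=(1-h)f_0+hF_N$ with $h=(2n)^{-1/2}$. For fixed $p$, let $n\to\infty$ and then $N\to\infty$. We obtain $t_j\to1$ for $2\le j\le p$, $\widetilde\lambda\to(1,\frac12,\dots,\frac12)$ and $\widetilde\mu_1t_1\to0$. Hence
$$v\to\tfrac12+\operatorname{Var}_{f_0}\Big(\sum_{j=2}^p\phi_j(Y_1)\Big).$$
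This limit is bounded in $p$, because the sum is $O(1/y)$ and $f_0(y)=O(y^2)$. Letting $p$ and $N$ grow slowly enough with $n$, we get densities $f\le3$ with coefficients in $\Theta(m,1)$ for which $v=O(1)$. By (12), $T(\widehat\lambda)=O_P(p^{1/3})$, and so $\widehat Z\to0$ in probability.

## 6 Discussion

Once the variance is estimated correctly, the normal approximation for the REACT density pivot holds up to $p=o(n^2)$. Its error has two sources: optimism from the choice of the modulator, and skewness from pairs of nearly coincident observations.

The lower bound in Theorem 3.2 concerns this particular pivot and the supremum over confidence levels. It does not exclude a better calibration by other means, such as resampling. We have not optimized the power of $\ell$, and we have not studied finite-sample performance by simulation.

## Appendix: Inequalities for U-Statistics

We use three published inequalities.

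**(A1)** (Móricz 1976.) Let $z_1,\dots,z_p$ be random variables and let $b_j\ge0$. If $\mathbb Ez(I)^4\le b(I)^2$ for all intervals $I$, then $\mathbb E\max_{J\subset I}z(J)^4\le Cb(I)^2$, where $J$ ranges over intervals. If instead $\mathbb Ez(I)^2\le\#I$ for all intervals, then $\mathbb E\max_Jz(J)^2\le Cp\ell^2$ (the Rademacher–Menshov inequality).

**(A2)** If $f\le M$ and $\nu$ is a seminorm on $\mathbb R^p$ with $\nu(z)\le s|z|$, then
$$\|\nu(\xi)\|_\ell\le C\Big(\mathbb E\nu(\xi)+s\sqrt\ell+\ell n^{-1/2}\big\|\max_i\nu(\psi(Y_i))\big\|_\ell\Big).$$
This is the moment form of Talagrand's inequality (Giné, Latała and Zinn 2000, Proposition 3.1), combined with $\Sigma\preceq MI$. Our repeated conditional use of it in Lemma 4.3 follows their method.

**(A3)** Let $h$ be a bounded kernel of order $j\le3$. For $J\subset I\subset\{1,\dots,j\}$ with $I\ne\emptyset$, let $h_I$ be the conditional expectation of $h$ given the arguments in $I$. Let $N_{I,J}(h)$ be the supremum, over the arguments in $J$, of the $L_2(P)$ norm of $h_I$ in its other arguments. For $q>2$,
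$$\|\mathbb Uh-\mathbb Eh\|_q\le Cq^j\max_{I,J}n^{-(\#I+\#J)/2}N_{I,J}(h).$$
This is Proposition 2.4 of Giné, Latała and Zinn (2000), applied to each Hoeffding component after decoupling (de la Peña and Montgomery-Smith 1995).

The proof of the next theorem uses the exchangeable-pair method of Shao and Zhang (2019) and Zhang (2022).

**THEOREM A.1.** *Let $f\le M$ and $W=\sum_ig(Y_i)+n^{-1}\sum_{i<l}h(Y_i,Y_l)$. Suppose that $h$ is symmetric and*
$$\mathbb Eg=0,\quad|g|\le A\ell,\quad n\mathbb Eg^2\le Ap,\quad\mathbb Eh(x,Y_1)=0,\quad|h|\le A(\kappa+\ell).$$
*Put $s^2=\operatorname{Var}W>0$, $Z=W/s$ and $\Gamma=\ell\sqrt p+p^{3/2}/n$. Then, with $C=C(A,M)$,*
$$\sup_x|P(Z\le x)-\Phi(x)|\le C\Gamma/s^2.$$
*Moreover, for $\varphi$ with two bounded derivatives,*
$$|\mathbb E[Z\varphi(Z)-\varphi'(Z)]|\le\frac{C\Gamma}{s^2}\Big(\sup|\varphi'|+\frac{\sqrt p}s\sup|\varphi''|\Big).$$

PROOF. Let $(Y_i')$ be an independent copy of the sample, and define
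$$\alpha_i=g(Y_i)-g(Y_i'),\qquad\beta_{il}=\frac{h(Y_i,Y_l)-h(Y_i',Y_l)}n,\qquad\beta_i=\sum_{l\ne i}\beta_{il}.$$
Put $G_i=(\alpha_i+\beta_i)/s$ and $D_i=(\alpha_i+\beta_i/2)/s$. Exchanging $Y_i$ and $Y_i'$ changes the signs of $G_i$ and $D_i$, and it sends $Z$ to $Z-G_i$. Also $\sum_i\mathbb E(D_i\mid Y_1,\dots,Y_n)=Z$. Therefore
$$\mathbb EZ\varphi(Z)=\tfrac12\sum_i\mathbb ED_i\big(\varphi(Z)-\varphi(Z-G_i)\big).\tag{19}$$
In particular $\mathbb E\sum D_iG_i=2$, and by symmetry $\mathbb E\sum|D_i|G_i=0$.

We claim that both sums have standard deviation at most $C\Gamma/s^2$. By Lemma 4.1(b), the first, second and fourth absolute moments of $h(x,Y_1)$ are at most $C\ell$, $Cp$ and $Cp^3$. Conditioning on $(Y_i,Y_i')$ gives
$$\mathbb E(|\alpha_i|+|\beta_i|)^2\le Cp/n,\qquad\mathbb E(|\alpha_i|+|\beta_i|)^4\le C\Gamma^2/n.\tag{20}$$
The same bounds hold when terms are deleted from $\beta_i$.

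Let $F$ be $s^2$ times either sum. Obtain $F_{-1}$ by dropping the summand $i=1$ and deleting $\beta_{i1}$ from every other summand. Then $F_{-1}$ does not depend on $(Y_1,Y_1')$, and the Efron–Stein inequality gives $\operatorname{Var}F\le n\mathbb E(F-F_{-1})^2$. With $m_i=|\alpha_i|+|\beta_i-\beta_{i1}|$,
$$|F-F_{-1}|\le C\Big[(|\alpha_1|+|\beta_1|)^2+\sum_{i>1}\beta_{i1}^2+\sum_{i>1}|\beta_{i1}|m_i\Big].$$
The first term is controlled by (20). Conditioning on $Y_1$, the second has second moment at most $C(p^2/n^2+p^3/n^3)\le C\Gamma^2/n$.

The square of the third term is at most $\sum_{i,l>1}|\beta_{i1}\beta_{l1}|m_i^2$. A summand with $i=l$ has mean at most $Cp^2/n^3$. For $i\ne l$, use $m_i\le m_{il}+|\beta_{il}|$, where $m_{il}=|\alpha_i|+|\beta_i-\beta_{i1}-\beta_{il}|$. Integrating first over $(Y_l,Y_l')$ and then over $Y_1$ gives
$$\mathbb E|\beta_{i1}\beta_{l1}|m_{il}^2\le C\ell^2p/n^3.$$
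Integrating first over $Y_1$, with the Cauchy–Schwarz inequality, gives
$$\mathbb E|\beta_{i1}\beta_{l1}|\beta_{il}^2\le Cp^2/n^4.$$
Summing these bounds proves $\operatorname{Var}F\le C\Gamma^2$, which is the claim.

By (20), $\sum\mathbb E|D_i|G_i^2\le C\sqrt p\,\Gamma/s^3$. A Taylor expansion in (19) now proves the second assertion.

For the first assertion, let $\varphi$ be the bounded solution of Stein's equation
$$\varphi'(z)=z\varphi(z)+\big(1\{z\le x\}-\Phi(x)\big).$$
Each of the two terms on the right is a monotone function $\chi$ with $|\chi|\le1$ (Chen, Goldstein and Shao 2011, Lemma 2.3). For such a function,
$$\Big|\int_{-G_i}^0(\chi(Z+u)-\chi(Z))\,du\Big|\le\big|G_i(\chi(Z)-\chi(Z-G_i))\big|,$$
and the product on the right has a constant sign. By the exchange symmetry,
$$\mathbb E|D_i|G_i(\chi(Z)-\chi(Z-G_i))=2\,\mathbb E|D_i|G_i\chi(Z).$$
So (19) gives
$$|P(Z\le x)-\Phi(x)|\le2\,\mathbb E\Big|1-\tfrac12\sum_iD_iG_i\Big|+2\,\mathbb E\Big|\sum_i|D_i|G_i\Big|\le\frac{C\Gamma}{s^2}.\qquad\square$$
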